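# The detection boundary between gamma and generalized inverse Gaussian variance diffusions observed through noisy prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodness-of-fit tests built on the empirical distribution function (EDF) of spot variance detect departures of order $T^{-1/2}$, where $T$ is the time span. We determine how far this can be improved when the Heston model is tested against the generalized inverse Gaussian (GIG) diffusion that nests it. Prices are continuous and are recorded at mesh $\Delta_n$ with Gaussian noise of known variance. The smallest detectable Kolmogorov distance depends on the shape $p$ of the gamma law. It is of order $T^{-1/2}\Delta_n^{(1+p)/6}$ for $p<1$, of order $T^{-1/(p-1)}\vee T^{-1/2}\Delta_n^{(3-p)/6}$ for $1<p<3$, and of order $T^{-1/2}$ for $p>3$. An explicit test attains these rates for every leverage correlation in $(-1,1)$. We prove the matching lower bound for zero leverage, and for every such correlation in the regimes where the rate does not involve $\Delta_n$. In this problem, the Kolmogorov–Smirnov test is therefore rate-optimal for $p>3$ and polynomially suboptimal in the other two ranges, even if it is given the true variance path.

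## 1 Introduction

A stationary stochastic volatility model prescribes a marginal law for spot variance, and this prescription can be checked against high-frequency prices. Li, Todorov, and Tauchen (2013) show how to recover the occupation measure of variance. Christensen, Thyrsgaard, and Veliyev (2019), henceforth CTV, add microstructure noise and a growing time span. With diffusive volatility and, essentially, $T\Delta_n^{1/4}\to0$, their realized EDF lies within $o_p(T^{-1/2})$ of the true EDF. This yields feasible Kolmogorov–Smirnov and weighted $L^2$ tests. The approach has since been carried over to copulas (Christensen, Liu, Liu, and Potiron, 2026) and pure-jump prices (Chen, Li, Xie, and Yan, 2026).

The benchmark null in CTV is the gamma law of the Heston (1993) model. They close by proposing the GIG law, which has the gamma on its boundary, as the next candidate. We ask how close to this boundary the two can be told apart, by their tests or by any other.

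The natural guess is $T^{-1/2}$, because the additional parameter enters only the drift of variance. This is the rate for the usual drift parameters of a directly observed ergodic square-root process under the strict Feller condition (Ben Alaya, Kebaier, and Tran, 2020; Ning, 2026). The GIG parameter behaves differently. It acts when variance is near zero, which is also when noise hides the price most effectively.

In this article, we find the detection boundary for continuous prices observed with Gaussian noise of known variance. For a fixed positive noise variance, it is as follows.

| Gamma shape | Smallest detectable Kolmogorov distance |
|---|---|
| $0<p<1$ | $T^{-1/2}\Delta_n^{(1+p)/6}$ |
| $1<p<3$ | $T^{-1/(p-1)}\vee T^{-1/2}\Delta_n^{(3-p)/6}$ |
| $p>3$ | $T^{-1/2}$ |

No condition links $T$ and $\Delta_n$. The upper bound allows leverage. The lower bound assumes zero leverage whenever a term containing $\Delta_n$ dominates. The table refers to a fully specified null, but we also give conditions under which its parameters may be unknown.

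It is classical that the Kolmogorov–Smirnov test can miss tail alternatives (e.g., Mason and Schuenemeyer, 1983). Our task is to establish how much of the tail information survives when variance is latent. The standard lower bounds under noise concern volatility bounded away from zero (Gloter and Jacod, 2001; Munk and Schmidt-Hieber, 2010) and do not apply. We follow the general strategy of Hoffmann (2002) and Chong, Hoffmann, Liu, Rosenbaum, and Szymanski (2024), which is to couple the latent paths and compare the conditionally Gaussian data. The new ingredient is the coupling. A classical change of scale and time turns the GIG diffusion into a square-root process, but the two clocks drift apart. We use the self-similarity of the square-root process near zero to pull them back together at a small cost in entropy.

Section 2 describes the model and the statistic. Section 3 contains the results, and Section 4 concludes. All proofs are in Appendix A.

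## 2 The setting

The efficient log-price $X$, with $X_0=0$, and its spot variance $V$ solve

$$
dX_t=\mu\,dt+\sqrt{V_t}\,dW_t,\qquad dV_t=\theta\Big(p-aV_t+\frac b{V_t}\Big)dt+\sqrt{2\theta V_t}\,dB_t, \tag{2.1}
$$

where $b\ge0$, and $W$ and $B$ are Brownian motions with correlation $\rho$. The invariant law $F_b$ of $V$ has the GIG density

$$
f_b(x)=c_b\,x^{p-1}e^{-ax-b/x},\qquad x>0. \tag{2.2}
$$

Such diffusions are reviewed by Bibby and Sørensen (2003). For $b>0$, the process never reaches zero. For $b=0$, it is the Heston model with mean reversion $\kappa=a\theta$, mean $v_0=p/a$, and volatility-of-volatility $\xi=\sqrt{2\theta}$. Thus $p=2\kappa v_0/\xi^2$, and the Feller condition reads $p\ge1$.

**Assumption 1.** *The parameters $\mu\in\mathbb R$, $\theta,a,p>0$ and $\rho\in(-1,1)$ are fixed, and $p\notin\{1,3\}$. The variable $V_0$ has law $F_b$ and is independent of $(W,B)$.*

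We write $\mathbb P_b$ and $\mathbb E_b$ for probability and expectation under $b$, and set

$$
d(x)=(x\wedge1)^{p\wedge1}.
$$

**Lemma 2.1.** *Under Assumption 1, $\|F_b-F_0\|_\infty\asymp d(b)$ as $b\to0$.*

### 2.1 The observations and the noise floor

**Assumption 2.** *The data are $Z_{i\Delta_n}=X_{i\Delta_n}+\omega\varepsilon_i$ for $0\le i\le T/\Delta_n$, where the $\varepsilon_i$ are i.i.d. standard normal and independent of $(V_0,W,B)$. The noise level $\omega\ge0$ is known. It may depend on $n$ but stays bounded. Moreover, $\Delta_n\to0$ and $T\to\infty$.*

A visit of $V$ to a low level $u$ lasts for a time of order $u$. During the visit, the price moves by about $u$, while the noise averages out to about $\omega\sqrt{\Delta_n/u}$. The lowest level that can be seen should therefore be the *noise floor*

$$
\ell_n=\Delta_n\vee(\omega^2\Delta_n)^{1/3}. \tag{2.3}
$$

### 2.2 A realized measure of the left tail

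We measure how often the price is nearly flat, at three resolutions. Fix integers $m,K\ge2$ and a constant $\epsilon\in(0,1/m]$. Let $k\ge2$ be an integer with $k\Delta_n\ge\ell_n$. For $j=0,1,2$, set

$$
u_j=K^jk\Delta_n/\epsilon,\qquad v_j=\epsilon u_j^2,\qquad Z^{(j)}_i=Z_{iK^j\Delta_n}.
$$

We pre-average as in Jacod, Li, Mykland, Podolskij, and Vetter (2009), on disjoint windows and with $g(x)=x\wedge(1-x)$:

$$
\bar Z^{(j)}_l=\sum_{i=1}^{k-1}g(i/k)\big(Z^{(j)}_{lk+i}-Z^{(j)}_{lk+i-1}\big),\qquad l=0,1,\dots
$$

For each $j$, the noise components of these returns are independent. Their variance is $s=\omega^2\sum_{i=1}^k\big(g(i/k)-g((i-1)/k)\big)^2$, and $s\le\omega^2/k\le(k\Delta_n)^2\le v_j/2$. For a block of $m$ windows, define

$$
\zeta^{(j)}_i=\prod_{l=im}^{im+m-1}\sqrt{\frac{v_j}{v_j-s}}\exp\bigg(-\frac{(\bar Z_l^{(j)})^2}{2(v_j-s)}\bigg).
$$

Gaussian convolution shows that the noise correction is exact:

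$$
\mathbb E\big[\zeta_i^{(j)}\mid X,V\big]=\exp\Big(-\sum_{l=im}^{im+m-1}(\bar X_l^{(j)})^2/(2v_j)\Big), \tag{2.4}
$$

where $\bar X^{(j)}_l$ is formed from $X$ in the same way.

Let $T'$ be the largest multiple of $m\epsilon u_2$ not exceeding $T$, and let $S_j$ be the average of $\zeta_i^{(j)}$ over the blocks in $[0,T']$. This is a relative of the realized Laplace transform of Todorov and Tauchen (2012), localized to variance of order $u_j$. A gamma law has a power tail at zero, so $\log S_j$ should be nearly linear in $j$. Our statistic is the curvature

$$
\Lambda=2\log S_1-\log S_0-\log S_2. \tag{2.5}
$$

We write $\Lambda_b$ for (2.5) with $\mathbb E_b[S_j]$ in place of $S_j$.

## 3 Asymptotic limits to goodness-of-fit testing

### 3.1 Tests based on the EDF

We begin with the benchmark. Let $F_T(x)=T^{-1}\int_0^T1_{\{V_t\le x\}}dt$.

**Proposition 3.1.** *Suppose that Assumption 1 holds, $T\to\infty$, and $\sqrt T\,d(b)\to0$. Then the variance processes with parameters $b$ and $0$ can be coupled so that their EDFs satisfy*

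$$
\sqrt T\,\|F_T^b-F_T^0\|_\infty\xrightarrow{\mathbb P}0.
$$

The Kolmogorov–Smirnov and Cramér–von Mises statistics therefore keep their null limit laws under these alternatives. The same holds if $F_T$ is replaced by any estimator that is uniformly within $o_p(T^{-1/2})$ of it, which is what the realized EDF is designed to be. The proof also shows that the Kolmogorov–Smirnov statistic based on $F_T$ diverges if $b\to0$ and $\sqrt T\,d(b)\to\infty$.

### 3.2 A lower bound for all tests

Define

$$
b_n^*=\begin{cases}(\ell_n^{1+p}/T)^{1/(2p)},&p<1,\\[2pt] T^{-1/(p-1)}\vee T^{-1/2}\ell_n^{(3-p)/2},&1<p<3,\\[2pt] T^{-1/2},&p>3.\end{cases} \tag{3.1}
$$

The table in the introduction reports $d(b_n^*)$ for $\ell_n\asymp\Delta_n^{1/3}$.

**Theorem 3.2.** *Suppose that Assumptions 1–2 hold, together with one of the following conditions:*

**(i)** *$\rho=0$;*

**(ii)** *$p>3$, or $1<p<3$ and $T\ell_n^{p-1}=O(1)$.*

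*If $b_n/b_n^*\to0$, then the total variation distance between the laws of the data under $\mathbb P_{b_n}$ and $\mathbb P_0$ tends to zero. Hence the power of any test exceeds its size by at most $o(1)$.*

The intuition for (3.1) is that variance makes about $Tu^{p-1}$ visits to level $u$, and the alternative distorts each of them by a relative amount $d(b/u)$. The information at that level is thus

$$
\mathcal I_n(b)=Tu^{p-1}d(b/u)^2, \tag{3.2}
$$

where we take the best available level: $u=b\vee\ell_n$ if $p<3$, and $u=1$ if $p>3$. The boundary solves $\mathcal I_n(b_n^*)=1$.

### 3.3 A test that attains the bound

**Theorem 3.3.** *Suppose that Assumptions 1–2 hold. There are positive constants $m,\epsilon,K,c_*,\bar b$, depending only on the fixed parameters, with the following property. Let $b_n\to0$ and $b_n/b_n^*\to\infty$. Take $k=\lceil2(b_n\vee\ell_n)/\Delta_n\rceil$ if $p<3$, and $k=\lceil\bar b/\Delta_n\rceil$ if $p>3$. Reject $\mathcal H_0:b=0$ when*

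$$
(Tu_0^{p-1})^{1/2}(\Lambda-\Lambda_0)>\mathcal I_n(b_n)^{1/4}\qquad\text{or}\qquad S_0\le(1-c_*)\,\mathbb E_0[S_0]. \tag{3.3}
$$

*Then the size tends to zero, and the power tends to one uniformly over $b\in[b_n,\bar b]$.*

The variance process in the Monte Carlo study of CTV has $p=5/2$. For this value, and with $T\Delta_n^{1/4}\to0$, the boundary in our setting is $T^{-2/3}$ whatever the leverage. The EDF tests stop at $T^{-1/2}$.

Noise can also matter for the optimal test when it is negligible for the EDF. Take $\rho=0$, $1<p<7/4$, and $\Delta_n^{-(p-1)/3}\ll T\ll\Delta_n^{-1/4}$. Then a fixed $\omega>0$ gives a boundary of strictly larger order than $\omega=0$. Near this boundary the test uses $k\asymp\Delta_n^{-2/3}$, rather than the customary $\Delta_n^{-1/2}$.

The rule (3.3) uses the null parameters. When the noise floor binds and the span is not too long, they are not needed.

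**Corollary 3.4.** *Suppose that Assumptions 1–2 hold, $p<3$, $T\ell_n^{p-1}\to\infty$, and $T\ell_n^{p+1}=O(1)$. Take $m,\epsilon,K$ as in Theorem 3.3 and $k=\lceil2\ell_n/\Delta_n\rceil$. Then*

$$
(TS_0/u_0)^{1/2}\,\Lambda
$$

*is $O_p(1)$ under $\mathbb P_0$. It diverges to $+\infty$ in $\mathbb P_{b_n}$-probability if $b_n\le\ell_n$ and $b_n/b_n^*\to\infty$. Moreover, under $\mathbb P_0$,*

$$
\hat p=\frac{\log(S_1/S_0)}{\log K}=p+O_p\big((T\ell_n^{p-1})^{-1/2}\big).
$$

*One choice of $m,\epsilon,K$ serves for any compact set of parameters satisfying Assumption 1.*

If $p<1$, both rate conditions follow from $T\Delta_n^{1/4}\to0$, and $\hat p-p=o_p(T^{-1/2})$. A parameter of the marginal law is then estimated super-consistently from noisy prices. CTV raise this possibility in a footnote, without an example.

## 4 Conclusion

The power of EDF tests to separate a gamma from a GIG variance diffusion can be improved by a polynomial factor for $p<1$ and $1<p<3$, but not for $p>3$. The gain comes from the lowest visits of variance, and it is capped by the noise floor (2.3).

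Several cases remain open. We have not treated $p=1$ or $p=3$, where we expect logarithmic factors. When the noise floor binds, the lower bound is proved only for $\rho=0$, so we have not excluded that leverage permits a further gain. The test would also have to be adapted to price jumps and general noise before it is taken to data.

## A Appendix

The constants $c,C>0$ may change between occurrences. They do not depend on $n$, $T$, $k$ or $b$. We denote total variation distance by $\mathrm{TV}$.

### Preliminaries

*Scaling.* For $u>0$, the processes $U_t=V_{ut}/u$ and $Y_t=X_{ut}/u$ satisfy, with rescaled Brownian motions,

$$
dY_t=\mu\,dt+\sqrt{U_t}\,dW_t,\qquad dU_t=\theta(p-\lambda U_t+\beta/U_t)\,dt+\sqrt{2\theta U_t}\,dB_t, \tag{A.1}
$$

where $\lambda=au$ and $\beta=b/u$. The stationary density of $U$ is $\pi=c_bu^p\nu_{\lambda,\beta}$, with

$$
\nu_{\lambda,\beta}(x)=x^{p-1}e^{-\lambda x-\beta/x}.
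$$

We write $\mathbb E^x$ for expectation given $U_0=x$.

*Moments.* Let $\lambda\in[0,1]$. If $\beta$ is bounded, the generator maps $x^q$ to at most $C(1+x^{q-1})$ for $q\ge2$. Itô's formula and the Burkholder–Davis–Gundy inequality then give

$$
\mathbb E^x\Big[\sup_{t\le L}U_t^4\Big]\le C(1+x+L)^4. \tag{A.2}
$$

By the comparison theorem (Karatzas and Shreve, 1991, Proposition 5.2.18, localized away from zero if $\beta>0$), $U$ dominates the solution with $(\lambda,\beta)=(1,0)$ driven by the same $B$. For the latter, the Laplace transforms in Cox, Ingersoll, and Ross (1985) give

$$
\mathbb E^x[e^{-zU_t}]\le e^{-cxz/(1+z)}\quad(t\le1),\qquad \mathbb E^x\big[e^{-z\int_0^{1/2}U_tdt}\big]\le Ce^{-c\sqrt z}.
$$

Integrating these against $z^{q-1}e^{-z}$ and $z^3$, respectively, yields

$$
\sup_{t\le1}\mathbb E^x[(1+U_t)^{-q}]\le C_q(1+x)^{-q},\qquad \mathbb E^x\Big[\Big(\int_0^{1/2}U_t\,dt\Big)^{-4}\Big]\le C \tag{A.3}
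$$

for all $q>0$ and $\beta\ge0$. These bounds persist if $(\lambda,\beta)$ changes at a deterministic time.

*Variances.* The stationary process $U$ is reversible, with Dirichlet form $\mathcal E(h)=\theta\int xh'(x)^2\pi(x)dx$. Let $P_t$ be its semigroup on $L^2(\pi)$. By the spectral theorem, $\langle\varphi,P_t\varphi\rangle$ is nonnegative and nonincreasing in $t$, and for $\delta>0$,

$$
\int_0^\infty e^{-\delta t}\langle\varphi,P_t\varphi\rangle\,dt=\sup_h\frac{\langle\varphi,h\rangle^2}{\delta\|h\|^2+\mathcal E(h)} \tag{A.4}
$$

(cf. Kipnis and Varadhan, 1986). Here $h$ ranges over smooth functions on $[0,\infty)$ with bounded support. Let $\Phi(x)=\int_0^x\varphi\pi$. Then $\langle\varphi,h\rangle=-\int\Phi h'$, so for centered $\varphi$,

$$
\int_0^\infty\langle\varphi,P_t\varphi\rangle\,dt\le\int_0^\infty\frac{\Phi(x)^2}{\theta x\pi(x)}\,dx. \tag{A.5}
$$

### Proof of Lemma 2.1

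By (2.2),

$$
F_0(x)-F_b(x)=\frac{\operatorname{cov}_0\big(1_{\{V_0\le x\}},\,1-e^{-b/V_0}\big)}{\mathbb E_0[e^{-b/V_0}]}.
$$

The upper bound follows from $\mathbb E_0[1\wedge(b/V_0)]\le Cd(b)$. For the lower bound, take $x=1$. If $p>1$, the covariance divided by $b$ tends to $\operatorname{cov}_0(1_{\{V_0\le1\}},1/V_0)>0$. If $p<1$, the covariance is at least $cF_0(b)-b$, which is of order $b^p$. ∎

### Proof of Proposition 3.1

Since $f_b/f_0$ is increasing, we can take $V_0^b\ge V_0^0$. Driving both processes by the same $B$ gives $V^b\ge V^0$, and hence $F_T^b\le F_T^0$. For each $x$,

$$
\sqrt T\,\mathbb E|F_T^b(x)-F_T^0(x)|=\sqrt T\big(F_0(x)-F_b(x)\big)\to0.
$$

By Lemma 2.1, it remains to show that $\mathbb G_T^b=\sqrt T(F_T^b-F_b)$ is tight in $C[0,\infty]$, uniformly over $T$ and $b\in[0,1]$.

Apply (A.5), with $u=1$, to the centered indicator of $(x,y]$. Here $\Phi(w)=\int_x^y(1_{\{z\le w\}}-F_b(w))f_b(z)dz$. Minkowski's inequality gives

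$$
\|\mathbb G_T^b(y)-\mathbb G_T^b(x)\|_{L^2}\le C\int_x^y\sqrt{H(z)}\,f_b(z)\,dz,\qquad H(z)=\int_0^\infty\frac{(1_{\{z\le w\}}-F_b(w))^2}{wf_b(w)}\,dw.
$$

We have $F_b(w)\le Cwf_b(w)$ for $w\le1$, and $1-F_b(w)\le Cf_b(w)$ for $w\ge1$. Thus $H(z)\le Cz^{-p}e^{b/z}$ for $z\le1$, and $H(z)\le Cze^{az}$ for $z\ge1$. The $L^2$ norm is therefore at most $C\int_x^yz^{p/2-1}e^{-az/4}dz$.

This integrand is integrable on $(0,\infty)$. After reparametrizing by its primitive, Kolmogorov's criterion gives tightness. ∎

### Four auxiliary results for the lower bound

**Lemma A.1.** *Let $p>1$ and $b\to0$. The laws of $(V_t,X_t)_{t\le T}$ under $\mathbb P_b$ and $\mathbb P_0$ are at total variation distance at most $o(1)+C(Tb^{(p-1)\wedge2})^{1/2}$.*

**Proof.** At a cost of $\mathrm{TV}(F_b,F_0)=o(1)$, start both models from $F_0$. Let $\sigma=\inf\{t:V_t\le b\}$.

Under the null, the generator maps $h(x)=(b/x)^{p-1}$ to $\theta a(p-1)h(x)$. Since $\mathbb E_0[V_0^{1-p}]<\infty$, Itô's formula gives

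$$
\mathbb P_0(\sigma\le T)\le\mathbb E_0[h(V_{\sigma\wedge T})]\le C(1+T)b^{p-1}.
$$

By Girsanov's theorem, the relative entropy of the null with respect to the alternative, up to time $\sigma\wedge T$, is at most

$$
\frac{CTb^2}{1-\rho^2}\,\mathbb E_0\big[V_0^{-3}1_{\{V_0>b\}}\big]\le CTb^{(p-1)\wedge2}.
$$

Apply Pinsker's inequality and add $\mathbb P_0(\sigma\le T)$. ∎

For the next three lemmas, let $\rho=0$ and $p<3$, and subtract the common drift $\mu t$ from the data. Put $k=\lceil\ell_n/\Delta_n\rceil$ and $\ell=k\Delta_n\in[\ell_n,2\ell_n]$. Set $U_t=V_{\ell t}/(\theta\ell)$ and divide prices by $\sqrt\theta\,\ell$.

The rescaled model is (A.1) with $\mu=0$ and unit $\theta$. In terms of the original parameters, $\lambda=a\theta\ell$ and $\beta=b/(\theta\ell)$. We assume that $\lambda\le1$ and that $\beta>0$ is small, so $\pi\asymp\ell^p\nu_{\lambda,\beta}$.

The mesh is now $1/k$, and the noise variance is $\tilde\omega^2=\omega^2/(\theta\ell^2)$. By (2.3), either $k=1$ or $\tilde\omega^2\ge ck$. We extend the record to the integer horizon $J=\lceil T/\ell\rceil$, and $U$ to a stationary process on $\mathbb R$. Let $\mathcal K(I)$ be the Gaussian law of the data given the integrated variance $I(t)=\int_0^tU_sds$.

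**Lemma A.2.** *Let $I$ and $\tilde I$ be integrated variance paths, with $w_j=1\wedge(I(j)-I(j-1))>0$. Let $o_j$ be the oscillation of $\tilde I-I$ on $[j-1,j]$. Then*

$$
\mathrm{TV}\big(\mathcal K(I),\mathcal K(\tilde I)\big)^2\le C\sum_{j=1}^Jo_j^2/w_j^2.
$$

**Proof.** The observation at time zero is pure noise and can be dropped. The next observation and the subsequent returns have a covariance matrix $\Sigma$ satisfying

$$
z^\top\Sigma z\ge\sum_iz_i^2\,\Delta_iI+\tilde\omega^2\sum_i(z_{i+1}-z_i)^2,
$$

where $\Delta_iI=I(i/k)-I((i-1)/k)$. Replacing $I$ by $\tilde I$ adds the diagonal matrix $E$ with entries $E_i=\Delta_i(\tilde I-I)$.

We have $\mathrm{TV}\le2\|\Sigma^{-1/2}E\Sigma^{-1/2}\|_F$. This follows from Pinsker's inequality if the Frobenius norm is at most $1/2$, and is trivial otherwise. The norm can only increase if $\Sigma$ is replaced by a smaller positive definite matrix.

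Relabel the coordinates of block $j$ as $1,\dots,k$, and define

$$
z^\top Qz=z_k^2+k\sum_{i<k}(z_{i+1}-z_i)^2.
$$

For each $i$, we have $z_k^2\le2z_i^2+2k\sum_{l<k}(z_{l+1}-z_l)^2$. Average this over $i$ with weights proportional to $\Delta_iI$. It follows that $\Sigma\ge c\bigoplus_jw_jQ$.

The inverse of $Q$ has entries $2-(i\vee l)/k$. Their squares can be written as $\sum_{r\ge i\vee l}\alpha_r$, with $\alpha_r\ge0$ and $\sum_{r=1}^k\alpha_r\le4$. On block $j$, therefore,

$$
\|Q^{-1/2}EQ^{-1/2}\|_F^2=\sum_{i,l}(Q^{-1})_{il}^2E_iE_l=\sum_r\alpha_r\Big(\sum_{i\le r}E_i\Big)^2\le4o_j^2.
$$

Summing over blocks completes the proof. ∎

We next construct a map that carries the scale function of the alternative to that of the null near zero. Define $\Psi(z)\in(0,z)$ by

$$
\int_{\Psi(z)}^zs^{-p}\,ds=\int_z^\infty s^{-p}(e^{1/s}-1)\,ds. \tag{A.6}
$$

A solution exists precisely for $z>z_0$, where $z_0=0$ if $p>1$ and $z_0>0$ if $p<1$. Put $\Psi=0$ on $[0,z_0]$.

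Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. Set $x_0=\beta z_0$ and

$$
\psi(x)=x+\chi(x)\big(\beta\Psi(x/\beta)-x\big)\in[0,x].
$$

For $x>x_0$, define the clock rate $\eta$, the residual drift $r$, and a cost $R$ by

$$
\eta=\frac{x\psi'^2}{\psi},\qquad r=x\psi''+\Big(p-\lambda x+\frac\beta x\Big)\psi'-\eta\,(p-\lambda\psi),\qquad R=\frac{r^2}{\eta\psi}+\frac{(1-\eta)^2\psi}{\eta}.
$$

All three are zero for $x\le x_0$. Finally, let

$$
\varphi=|1-\eta|+x|1-\psi'^2|,\qquad A_i=\int_{i-1}^i\varphi(U_t)\,dt.
$$

Note that $\varphi$ vanishes on $[2,\infty)$.

**Lemma A.3.** *The function $\psi$ is $C^1$ on $(0,\infty)$, with a locally absolutely continuous derivative. For $x>x_0$, we have $\psi'>0$ and $\eta\psi+\psi/\eta\le Cx$. Moreover,*

$$
\mathbb E[R(U_0)]+\mathbb E[A_1^2]\le C\ell^pd(\beta)^2.
$$

**Proof.** Differentiating (A.6) gives

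$$
\Psi'=(\Psi/z)^pe^{1/z},\qquad z\Psi''+(p+1/z)\Psi'=pz\Psi'^2/\Psi. \tag{A.7}
$$

We examine the two ends of $(z_0,\infty)$.

- As $z\to\infty$, (A.6) gives $z-\Psi=O(1)$. Then (A.7) gives $\Psi'=1+O(1/z)$ and $\Psi''=O(z^{-2})$.
- If $p>1$ and $z\downarrow0$, then $\Psi^{1-p}=(p-1)\int_z^\infty s^{-p}e^{1/s}ds\sim(p-1)z^{2-p}e^{1/z}$. Thus $\Psi/\Psi'\sim(p-1)z^2$, and both $\Psi'$ and $z\Psi'^2/\Psi$ tend to zero.
- If $p<1$ and $z\downarrow z_0$, then $\Psi\asymp(z-z_0)^{1/(1-p)}$ and $\Psi'\asymp(z-z_0)^{p/(1-p)}$. Both $\Psi''$ and $z\Psi'^2/\Psi$ are $O((z-z_0)^{(2p-1)/(1-p)})$, which is integrable because $p>0$.

In particular, $\Psi'\le C$ and $\Psi/\Psi'\le Cz$. On $[1,2]$, each of $\psi-x$, $\psi'-1$ and $\psi''$ is $O(\beta)$. This proves the first two sentences of the lemma.

The same estimates show that $|1-\psi'|\le C(1\wedge\beta/x)$ everywhere, and that $|1-\eta|\le C(1\wedge\beta/x)$ outside $(x_0,2x_0)$. That interval contributes $O(\beta^p)$ to $\int\varphi(s)s^{p-1}ds$. Hence, for $x\le2$,

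$$
\int_0^x\varphi(s)s^{p-1}ds\le CD(x),\qquad D(x)=\int_0^x\Big(1\wedge\frac\beta s\Big)s^{p-1}ds\le Cd(\beta)\,x^{(p-1)\vee0}. \tag{A.8}
$$

On $(x_0,1]$, (A.7) reduces $r$ to $-\lambda x\psi'(1-\psi')$. On $[1,2]$, $r=O(\beta)$. Using $(1-\eta)^2\psi/\eta\le\eta\psi+\psi/\eta$ on $(x_0,2x_0)$, we obtain

$$
R\le Cx(1\wedge\beta/x)^2\le C\beta(1\wedge\beta/x)\qquad\text{on }(0,2].
$$

For $x\ge2$, $R=\beta^2x^{-3}$. Since $p<3$ and $\beta\le d(\beta)$,

$$
\mathbb E[R(U_0)]\le C\ell^p\big(\beta D(2)+\beta^2\big)\le C\ell^pd(\beta)^2.
$$

For the last term, (A.8) gives $\Phi(x)=\int_0^x\varphi\pi\le C\ell^pe^{-\beta/x}D(x)$. For smooth $h$,

$$
\langle\varphi,h\rangle=\Phi(2)h(2)-\int_0^2\Phi h',\qquad h(2)^2\le C\int_1^2(h^2+h'^2)\le C\ell^{-p}\big(\|h\|^2+\mathcal E(h)\big).
$$

Apply (A.4) with $\delta=1$, first to bounded truncations of $\varphi$. By the Cauchy–Schwarz inequality,

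$$
\mathbb E[A_1^2]\le2\int_0^1\langle\varphi,P_t\varphi\rangle\,dt\le C\ell^p\Big(D(2)^2+\int_0^2D(x)^2x^{-p}dx\Big)\le C\ell^pd(\beta)^2.
$$

The last step uses (A.8) and $p\ne1$. ∎

Define

$$
\bar A_j=\sum_{i=1}^je^{-(j-i)}A_i,\qquad U_j^*=\sup_{j-3\le t\le j+2}U_t,\qquad\Gamma_j=(1+U_j^*)^2/w_j^2.
$$

**Lemma A.4.** *For all $j\ge1$, $\mathbb E[\bar A_j^2\Gamma_j]\le C\ell^pd(\beta)^2$.*

**Proof.** Fix $i\le j$. Let $H$ range over the two halves of $[j-1,j]$. For $t\in[i-1,i]$, set

$$
\Gamma_t^+=\Big(1+\sup_{[t,j+2]}U\Big)^4+\sum_{H\subset[t,\infty)}\Big(\int_HU\Big)^{-4},\qquad \Gamma_t^-=\Big(1+\sup_{[i-3,t]}U\Big)^4+\sum_{H\subset(-\infty,t]}\Big(\int_HU\Big)^{-4}.
$$

At least one half lies entirely on one side of $t$, so $\Gamma_j\le2(\Gamma_t^++\Gamma_t^-)$. Also, $\Gamma_t^+$ is nonincreasing and $\Gamma_t^-$ is nondecreasing in $t$.

Choose the random time that splits the integral $A_i$ into two equal parts. Then $A_i^2$ is eight times the ordered double integral of $\varphi(U_s)\varphi(U_t)$ over either part. Use the earlier part with $\Gamma^+$ and the later part with $\Gamma^-$. By monotonicity,

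$$
A_i^2\Gamma_j\le16\iint_{i-1<s<t<i}\varphi(U_s)\varphi(U_t)\big(\Gamma_t^++\Gamma_s^-\big)\,ds\,dt.
$$

The integrand vanishes unless $U_s,U_t\le2$. On that event, (A.2), (A.3) and the Markov property bound the conditional mean of $\Gamma_t^+$, given the path before $t$, by $C(1+j-i)^4$. By reversibility, the same bound holds for $\Gamma_s^-$ given the path after $s$. Hence

$$
\mathbb E[A_i^2\Gamma_j]\le C(1+j-i)^4\,\mathbb E[A_1^2].
$$

Now use $\bar A_j^2\le C\sum_{i\le j}e^{-(j-i)}A_i^2$ and Lemma A.3. ∎

### Proof of Theorem 3.2

Under (ii), $b_n^*\asymp T^{-1/((p-1)\wedge2)}$, and Lemma A.1 applies. Passing to subsequences, it remains to treat $\rho=0$, $p<3$ and $T\ell_n^{p-1}\ge1$. In this case, $b_n/b_n^*\to0$ implies

$$
\beta\to0,\qquad \delta_n:=J\ell^pd(\beta)^2\to0.
$$

We work under $\mathbb P=\mathbb P_{b_n}$.

*Step 1: the coupling.* Define

$$
y_t=e^{-t}+\int_0^te^{-(t-s)}\eta(U_s)\,ds,\qquad \tau_t=t+\log y_t,\qquad \bar U_t=\psi(U_t)/y_t.
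$$

Then $\dot y=\eta(U)-y$ and $\dot\tau=\eta(U)/y\ge0$. If the clock $\tau$ falls behind, then $y<1$, so the path is inflated and the clock speeds up. Since $1-y_t=\int_0^te^{-(t-s)}(1-\eta(U_s))ds$,

$$
|1-y_t|\le e\bar A_j\qquad\text{for }t\in[j-1,j]. \tag{A.9}
$$

Itô's formula, which is valid by Lemma A.3, gives

$$
d\bar U_t=(p-\lambda\bar U_t)\,d\tau_t+\sqrt{2\bar U_t\dot\tau_t}\,\big(dB_t+\gamma_t\,dt\big). \tag{A.10}
$$

Here $\gamma_t=0$ when $U_t\le x_0$. Otherwise, with all functions evaluated at $U_t$,

$$
\gamma_t=\frac{r+\lambda\eta\psi(1-y_t)/y_t-\psi(\eta-y_t)/y_t}{\sqrt{2\eta\psi}}.
$$

While $y_t\in[1/2,2]$, Lemma A.3 yields $\gamma_t^2\le C\big(R(U_t)+(1-y_t)^2U_t\big)$.

Let $\sigma$ be the first time at which $y_t\notin(1/2,2)$, or $\int_0^t\gamma_s^2ds\ge1$, or $t=J+1$. By (A.9), Lemmas A.3–A.4 and Markov's inequality,

$$
\mathbb E\int_0^\sigma\gamma_t^2\,dt\le C\delta_n,\qquad \mathbb P(\sigma<J+1)\le C\delta_n. \tag{A.11}
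$$

*Step 2: the change of measure.* After $\sigma$, redefine $\dot\tau=1$ and $\gamma=0$, and let $\bar U$ continue as the solution of (A.10). Set

$$
\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(-\int_0^\sigma\gamma_t\,dB_t-\frac12\int_0^\sigma\gamma_t^2\,dt\Big).
$$

Novikov's condition holds by the definition of $\sigma$. Pinsker's inequality and (A.11) give $\mathrm{TV}(\mathbb P,\mathbb Q)\le C\sqrt{\delta_n}$.

Under $\mathbb Q$, the process $\int\sqrt{\dot\tau}\,(dB+\gamma\,dt)$ is a continuous local martingale with quadratic variation $\tau$. By (A.10), $\bar U$ is constant on every interval where $\tau$ is. The Dambis–Dubins–Schwarz theorem therefore gives $\bar U_t=\tilde U_{\tau_t}$, where $\tilde U$ solves the null equation under $\mathbb Q$ and starts from $\psi(U_0)$.

This initial law is within $\mathbb P(U_0\le2)+\mathrm{TV}(F_{b_n},F_0)=o(1)$ of the stationary null law. With $\tilde I(t)=\int_0^t\tilde U_sds$, the mixture $\mathbb E[\mathcal K(\tilde I)]$ is thus within $o(1)$ of the null law of the data. The law under the alternative is $\mathbb E[\mathcal K(I)]$.

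*Step 3: comparison of the data.* On $\{\sigma=J+1\}$, for $t\le J$,

$$
\tilde I(t)-I(t)=\big[\tilde I(t)-\tilde I(\tau_t)\big]+\int_0^tU_s\Big(\frac{\psi'(U_s)^2}{y_s^2}-1\Big)ds.
$$

Let $t\in[j-1,j]$. Since $|\tau_s-s|\le\log2$ on $[0,J+1]$, every point between $t$ and $\tau_t$ equals $\tau_s$ for some $s\le J+1$ with $|s-t|\le2$. At that point, $\tilde U$ equals $\bar U_s\le2U_j^*$. The bracket is thus bounded in absolute value by $2|\log y_t|U_j^*\le C\bar A_jU_j^*$.

The integrand is bounded in absolute value by $4\varphi(U_s)+CU_s|1-y_s|$. Consequently, $o_j\le C\bar A_j(1+U_j^*)$. Lemmas A.2 and A.4 now give

$$
\mathbb E\big[\mathrm{TV}(\mathcal K(I),\mathcal K(\tilde I))\big]\le\mathbb P(\sigma<J+1)+C\Big(\sum_{j=1}^J\mathbb E[\bar A_j^2\Gamma_j]\Big)^{1/2}\le C\sqrt{\delta_n}\to0.
$$

Together with Step 2, this proves the theorem. ∎

### Two auxiliary results for the upper bound

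We return to general $\rho$ and to the notation of Section 2.2. Fix $m>2p+2$, and rescale as in (A.1) with $u=u_j$. Each window then has length $\epsilon$, and for the first block (2.4) becomes

$$
\exp\Big(-\frac1{2\epsilon}\sum_{l=1}^m\Big(\int_{(l-1)\epsilon}^{l\epsilon}g_k(t)\,dY_t\Big)^2\Big). \tag{A.12}
$$

The step function $g_k$ is the same for $j=0,1,2$. It lies in $[0,1/2]$, and its mean square over a window is bounded away from zero uniformly in $k\ge2$.

Let $\phi_{\lambda,\beta}(x)$ be the mean of (A.12) given $U_0=x$, and set $M(\lambda,\beta)=\int\phi_{\lambda,\beta}\,\nu_{\lambda,\beta}$. Then

$$
\mathbb E_b[S_j]=c_b\,u_j^p\,M(au_j,b/u_j). \tag{A.13}
$$

**Lemma A.5.** *The following hold uniformly in $k\ge2$ and $\epsilon\le1/m$.*

**(i)** *For $\lambda\in[0,1]$ and $\beta\ge0$, $\phi_{\lambda,\beta}(x)\le C(1+x)^{-m/2}$. For $\beta$ in a bounded set, $M(\lambda,\beta)\asymp1$.*

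**(ii)** *For $\lambda\in[0,1]$, $|M(\lambda,0)-M(0,0)|\le C\lambda$.*

**(iii)** *If $\epsilon$ is small enough, then $c\,d(\beta)\le M(\lambda,0)-M(\lambda,\beta)\le Cd(\beta)$ for all $\lambda\in(0,1]$ and $\beta\ge0$.*

**Proof.** Let $G=(G_1,\dots,G_m)$ be an independent standard normal vector, and put $q_t=\epsilon^{-1/2}G_l\,g_k(t)$ on window $l$. Then (A.12) is the average over $G$ of $\exp(\mathrm i\int_0^{m\epsilon}q\,dY)$.

Given $G$ and $B$, the mean of this exponential has modulus $\exp(-\frac{1-\rho^2}2\int q^2U)$. The average of that modulus over $G$ is

$$
\Pi=\prod_{l=1}^m\Big(1+\frac{1-\rho^2}{\epsilon}\int_{(l-1)\epsilon}^{l\epsilon}g_k^2U\,dt\Big)^{-1/2}\le1.
$$

With an additional factor $|G|^2$, the average is at most $m\Pi$. Hölder's inequality across windows, Jensen's inequality within each window, and (A.3) give

$$
\mathbb E^x[\Pi^2]\le C(1+x)^{-m}. \tag{A.14}
$$

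This proves the upper bounds in (i). For $x\le1$ and bounded $\beta$, the exponent in (A.12) has bounded mean by (A.2). Jensen's inequality then gives $\phi_{\lambda,\beta}(x)\ge c$, which completes (i).

For the other claims, fix $G$. Under parameters $(\lambda',0)$, the model is affine (Duffie, Filipović, and Schachermayer, 2003), so

$$
w(t,x):=\mathbb E\Big[e^{\mathrm i\int_t^{m\epsilon}q\,dY}\,\Big|\,U_t=x\Big]=e^{-\alpha(t)x-\alpha_0(t)},
$$

where

$$
-\dot\alpha=\tfrac12q^2-\big(\theta\alpha+\theta\lambda'-\mathrm i\rho\sqrt{2\theta}\,q\big)\alpha,\qquad\alpha(m\epsilon)=0.
$$

Because $|w|\le1$ for all $x$, we have $\operatorname{Re}\alpha\ge0$. The coefficient in parentheses thus has nonnegative real part, and $|\alpha(t)|\le\frac12\int q^2\le|G|^2$.

Apply Itô's formula to $e^{\mathrm i\int_0^tq\,dY}w(t,U_t)$ under $(\lambda,\beta)$. Only the difference between the two variance drifts contributes to the mean, and $\partial_xw=-\alpha w$. Conditioning on $B$ and averaging over $G$ as above gives

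$$
|\phi_{\lambda,\beta}(x)-\phi_{\lambda',0}(x)|\le C\int_0^{m\epsilon}\mathbb E^x_{(t)}\Big[\Big|\frac\beta{U_t}-(\lambda-\lambda')U_t\Big|\,\Pi\Big]dt. \tag{A.15}
$$

Under $\mathbb E^x_{(t)}$, the parameters switch from $(\lambda,\beta)$ to $(\lambda',0)$ at time $t$. The bound (A.14) remains valid for this process.

For $\beta=\lambda'=0$, the Cauchy–Schwarz inequality bounds (A.15) by $C\lambda(1+x)^{1-m/2}$. As $1-e^{-\lambda x}\le\lambda x$ and $m>2p+2$, (ii) follows.

For (iii), part (i) shows that $M(\lambda,\beta)\to0$ as $\beta\to\infty$, uniformly in the other arguments. We may therefore restrict $\beta$ to a bounded interval that does not depend on $\epsilon$. Write

$$
M(\lambda,0)-M(\lambda,\beta)=\int\phi_{\lambda,0}\,(1-e^{-\beta/x})\,\nu_{\lambda,0}+\int(\phi_{\lambda,0}-\phi_{\lambda,\beta})\,\nu_{\lambda,\beta}.
$$

By the upper and lower bounds on $\phi_{\lambda,0}$, the first integral lies between $c\,d(\beta)$ and $Cd(\beta)$, with constants independent of $\epsilon$.

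For the second, use (A.15) with $\lambda'=\lambda$. On $\{U_t\le1\}$, use $\Pi\le1$ and the invariance of $\nu_{\lambda,\beta}$. On $\{U_t>1\}$, use (A.14). The second integral is then bounded in absolute value by

$$
C\epsilon\Big(\int_0^1\frac\beta x\,e^{-\beta/x}x^{p-1}dx+\beta\Big)\le C\epsilon\,d(\beta).
$$

Choosing $\epsilon$ small proves (iii). ∎

**Lemma A.6.** *Fix $\epsilon$ and $K$. Suppose that $au_2\le1$, that $b/u_0$ is bounded, and that $N=Tu_0^{p-1}\to\infty$. Then, under $\mathbb P_b$,*

$$
\frac{S_j}{\mathbb E_b[S_j]}=\frac{F_{T'}(u_0)}{F_b(u_0)}+O_p(N^{-1/2})\quad(j=0,1,2),\qquad \frac{F_{T'}(u_0)}{F_b(u_0)}\xrightarrow{\mathbb P}1.
$$

*In particular, $\Lambda=\Lambda_b+O_p(N^{-1/2})$.*

**Proof.** Rescale with $u=u_j$. Let $O_i$ be the fraction of block $i$ during which $V\le u_0$, and put

$$
\Xi_i=\zeta_i^{(j)}/\mathbb E_b[S_j]-O_i/F_b(u_0).
$$

Both numerators are bounded and nonnegative, and both denominators are of order $u^p$. Hence $\mathbb E_b[\Xi_i]=0$ and $\mathbb E_b[\Xi_i^2]\le Cu^{-p}$.

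Condition on the latent paths up to the start of block $i$ and on the noise in earlier blocks. The conditional mean of $\Xi_i$ is $\varphi(U_{im\epsilon})$ for a centered function $\varphi$. By Lemma A.5(i) and (A.3),

$$
|\varphi(x)|\le Cu^{-p}(1+x)^{-m/2}.
$$

Its primitive $\Phi(x)=\int_0^x\varphi\pi=-\int_x^\infty\varphi\pi$ satisfies

$$
|\Phi(x)|\le Cx^pe^{-\beta/x}\quad(x\le1),\qquad|\Phi(x)|\le Cx^{p-m/2}e^{-\lambda x}\quad(x\ge1).
$$

Thus the right-hand side of (A.5) is at most $Cu^{-p}$. By monotonicity,

$$
\sum_{i\ge0}\langle\varphi,P_{im\epsilon}\varphi\rangle\le\|\varphi\|^2+\frac1{m\epsilon}\int_0^\infty\langle\varphi,P_t\varphi\rangle\,dt\le Cu^{-p}.
$$

The variables $\Xi_i-\varphi(U_{im\epsilon})$ are martingale differences, and the number of blocks is of order $T/u$. The average of the $\Xi_i$ therefore has second moment at most $Cu^{1-p}/T\le C/N$. This proves the first claim.

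For the second, take $u=u_0$ and $\varphi=1_{[0,1]}/F_b(u_0)-1$. On $[0,1]$, $\Phi$ obeys the same bound as before. It is at most one on $[1,1/\lambda]$, and at most $C(\lambda x)^{p-1}e^{-\lambda x}$ thereafter. Since $p\ne1$, (A.5) is at most $C(u^{-p}+u^{-1})$. The ratio has mean one and variance at most $C(N^{-1}+T^{-1})\to0$.

Finally, the common ratio cancels in (2.5), because the coefficients there sum to zero. ∎

### Proof of Theorem 3.3

Fix $m>2p+2$, and choose $\epsilon$ as in Lemma A.5(iii). Put $\beta=b/u_0$ and

$$
D_j=\log M(au_j,0)-\log M(au_j,\beta/K^j).
$$

Suppose that $au_2\le1$ and $\beta\le1$. Lemma A.5 gives $D_j\asymp d(\beta/K^j)$, with constants independent of $K$. The factors $c_bu_j^p$ in (A.13) cancel in the curvature. For a sufficiently large fixed $K$, therefore,

$$
\Lambda_b-\Lambda_0=D_0-2D_1+D_2\ge\big(c-CK^{-(p\wedge1)}\big)d(\beta)\ge\frac c2\,d(\beta). \tag{A.16}
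$$

Lemma A.5 also provides $c_*\in(0,1/2)$ such that $M(\lambda,\beta)\le(1-2c_*)M(\lambda,0)$ for all $\beta\ge1$. Take $\bar b=\epsilon/(2aK^2)$. Then $au_2\le1$ for large $n$ under either choice of $k$.

By (3.1)–(3.2), $\mathcal I_n(b_n)\to\infty$. Our choice of $k$ gives $Nd(b_n/u_0)^2\asymp\mathcal I_n(b_n)$, so $N\to\infty$. Under $\mathbb P_0$, Lemma A.6 shows that both events in (3.3) have vanishing probability.

For the power, take any sequence $b\in[b_n,\bar b]$. Passing to subsequences leaves three cases.

1. Suppose that $\beta\le1$, which always holds when $p>3$. By Lemma A.6 and (A.16), $\sqrt N(\Lambda-\Lambda_0)\ge c\,\mathcal I_n(b_n)^{1/2}+O_p(1)$. The first event in (3.3) has probability tending to one.
2. Suppose that $\beta>1$ is bounded. Then $p<3$, $b\to0$ and $c_b/c_0\to1$. By (A.13) and Lemma A.6, $S_0/\mathbb E_0[S_0]\le1-2c_*+o_p(1)$. The second event has probability tending to one.
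3. Suppose that $\beta\to\infty$. Then $M(au_0,\beta)\to0$, while $c_b$ stays bounded. Hence $\mathbb E_b[S_0]/\mathbb E_0[S_0]\to0$, and Markov's inequality gives the same conclusion. ∎

### Proof of Corollary 3.4

Here $u_0\asymp\ell_n$, $N\to\infty$ and $\sqrt N\,u_0=O(1)$. Under either hypothesis, $b\le u_0$, so Lemma A.6 applies. It shows that $TS_0/u_0$ is of exact order $N$ in probability.

By (A.13) and Lemma A.5(ii), $\Lambda_0=O(u_0)$. Therefore

$$
\sqrt N\,\Lambda=\sqrt N(\Lambda_b-\Lambda_0)+O_p(1).
$$

The first term is zero under the null. Under the stated alternatives, it diverges by (A.16).

Under the null, the same two lemmas give

$$
\log(S_1/S_0)=p\log K+O(u_0)+O_p(N^{-1/2}),
$$

which proves the claim about $\hat p$. Finally, the constants in Lemma A.5 are uniform on compact parameter sets satisfying Assumption 1. Hence $m$, $\epsilon$ and $K$ can be chosen uniformly on such sets. ∎
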